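# A fourth-power law for prescribed long gradient steps in an algorithm for fixed point and convex minimization problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Cai and Shehu proved strong convergence of an anchored scheme that alternates a gradient-projection step with a Mann step for a $k$-strictly pseudocontractive mapping. Their step sizes stay below $2/L$, where $L$ is the Lipschitz constant of the gradient. We ask how often a step sequence fixed in advance may break this bound. If the Mann parameter and the remaining steps are constant and in the original range, a step of length $\Lambda/L$ may be taken once in every $O(\Lambda^4)$ iterations without losing strong convergence. Conversely, suppose that the anchor weights tend to zero and the Mann parameters are bounded away from zero. If steps of length at least $\Lambda/L$ have upper density above a suitable multiple of $\Lambda^{-4+\varepsilon}$, then the iterates are unbounded for some consistent problem in $\ell^2$ with a quadratic objective. Here $\varepsilon>0$ is arbitrary, and $\varepsilon=0$ is allowed when the infimum of the Mann parameters exceeds $(1-k)/2$. Both results apply to split feasibility and linear inverse problems with a fixed point constraint.

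**MSC:** 47H09; 47J25; 65K10; 90C25

**Keywords:** strictly pseudocontractive mapping; gradient projection; long steps; strong convergence; lower bound

## 1 Introduction

Throughout, $C$ is a nonempty closed convex set in a real Hilbert space $H$, and $P_C$ is the metric projection onto it. Given $k\in[0,1)$, a mapping $T:C\to C$ is *$k$-strictly pseudocontractive* [1] if

$$\langle (I-T)x-(I-T)y,\,x-y\rangle\ge \frac{1-k}{2}\|(I-T)x-(I-T)y\|^2,\qquad x,y\in C. \tag{1.1}$$

We write $F(T)$ for its fixed point set. Let $f:H\to\mathbb R$ be convex with an $L$-Lipschitz gradient, and let $\Gamma$ be the set of minimizers of $f$ over $C$. We consider the problem of finding a point of $F(T)\cap\Gamma$, and call it *consistent* if this set is nonempty.

Building on Halpern's anchoring device [2] and Xu's analysis of gradient projection [3], Cai and Shehu [4] introduced the algorithm

$$\begin{cases}x_n=P_C(u_n-\lambda_n\nabla f(u_n)),\\ u_{n+1}=(1-\alpha_n)x_n+\alpha_nTx_n-t_n(x_n-u),\quad n\ge1,\end{cases}\tag{1.2}$$

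where $u,u_1\in C$, $0<t_n<1$, $0<\alpha_n<(1-k)(1-t_n)$ and $0<\lambda_n<2/L$. They showed that both sequences converge strongly to $P_{F(T)\cap\Gamma}u$ on every consistent problem, provided that

- (i) $t_n\to0$;
- (ii) $\sum_n t_n=\infty$;
- (iii) $0<\liminf\alpha_n\le\limsup\alpha_n<1-k$;
- (iv) $0<\liminf\lambda_n\le\limsup\lambda_n<2/L$.

A constant step larger than $2/L$ already fails for $T=I$ and $f(x)=Lx^2/2$. Occasional long steps are a different matter. Grimmer [5] showed that they can speed up the gradient method. Altschuler and Parrilo [6] obtained a better convergence exponent with their *silver schedule*, in which steps of length at least $\Lambda/L$ have frequency of order $\Lambda^{-0.786\ldots}$. Bok and Altschuler [7] extended this acceleration to projected and proximal gradient methods. Limits on such acceleration were proved in [8–10]. These works concern a single objective, with no fixed point step between the gradient steps. For compositions of operators, conical averagedness [11] allows one factor to exceed the usual relaxation range, but this is paid for by under-relaxing the whole composition. To our knowledge, it was not known how far (iv) can be relaxed in (1.2) itself.

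We keep the above ranges for $t_n$ and $\alpha_n$, allow arbitrary $\lambda_n>0$, and measure the frequency of long steps by the upper density

$$\operatorname{fr}(\Lambda)=\limsup_{N\to\infty}\frac1N\,\#\{n\le N: L\lambda_n\ge\Lambda\}.$$

All parameter sequences are prescribed: they may depend on $k$ and $L$, but not otherwise on the problem. We prove that the critical exponent is four.

Theorem 2.4 extends the convergence theorem of [4], for constant $\alpha_n$, to certain schedules with $\operatorname{fr}(\Lambda)$ of order $\Lambda^{-4}$. Theorem 2.9 is our main result. It shows that, under (i) and $\inf\alpha_n>0$, boundedness of the iterates on all consistent problems in $\ell^2$ forces $\operatorname{fr}(\Lambda)=O(\Lambda^{-4+\varepsilon})$ for every $\varepsilon>0$. No periodicity or regularity of the steps is assumed. If $\inf\alpha_n>(1-k)/2$, the bound is $O(\Lambda^{-4})$. In particular, no positive multiple of the silver schedule works in (1.2) for all consistent problems.

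The exponent comes from diffusion. In $N$ steps, an averaged shift can carry a unit vector spread over $\sqrt N$ coordinates to a prescribed coordinate, where it has height about $N^{-1/4}$. A long step multiplies that coordinate by about $\Lambda$, and a nonlinear part of $T$ spreads the result out again. The cycle expands when $\Lambda\gg N^{1/4}$. Shifts are a familiar source of lower bounds for fixed point iterations [12, 13], and our way of joining the pieces follows the interconnection of dissipative systems [14].

We use the following notation:

- $\rightharpoonup$ denotes weak convergence, and $\xi_+=\max\{\xi,0\}$;
- when two points $x,x'$ are compared, $\Delta x=x-x'$ and $\Delta\Phi=\Phi(x)-\Phi(x')$ for any mapping $\Phi$.

## 2 Main results

We begin with standard facts.

**Lemma 2.1** ([15]) *The following hold.*

(a) $\langle\Delta\nabla f,\Delta x\rangle\ge L^{-1}\|\Delta\nabla f\|^2$.

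(b) $\langle x-P_Cx,y-P_Cx\rangle\le0$ *for* $y\in C$, *and* $\|\Delta P_C\|^2\le\|\Delta x\|^2-\|\Delta(I-P_C)\|^2$.

(c) *If $S:C\to C$ is nonexpansive, then $F(S)$ is closed and convex. If $y_j\in C$, $y_j\rightharpoonup q$ and $y_j-Sy_j\to0$, then $q\in F(S)$.*

**Lemma 2.2** ([16]) *Let $a_j\ge0$ satisfy $a_{j+1}\le(1-\tau_j)a_j+\tau_j\delta_j$, where $\tau_j\in(0,1)$, $\sum\tau_j=\infty$ and $\limsup\delta_j\le0$. Then $a_j\to0$.*

In the lemmas and proofs of this section we take $L=1$, replacing $f$ by $f/L$ and $\lambda_n$ by $L\lambda_n$. We put

$$B=(1-k)(I-T),\qquad \theta_n=\frac{\alpha_n}{1-k}\in(0,1-t_n).$$

Then (1.1) reads $\langle\Delta B,\Delta x\rangle\ge\frac12\|\Delta B\|^2$, and

$$u_{n+1}=x_n-\theta_nBx_n+t_n(u-x_n).$$

For the convergence theorem, fix $\theta\in(0,1)$, $\lambda\in(0,2)$ and $p\in F(T)\cap\Gamma$. Define self-mappings of $C$ by

$$G_\nu=P_C(I-\nu\nabla f),\qquad V=I-\theta B,\qquad S=VG_\lambda.$$

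Thus $F(G_\nu)=\Gamma$ for $\nu>0$, and $F(V)=F(T)$. Let

$$R(x)=\big(\nabla f(x)-\nabla f(p),\ x-G_\lambda x,\ G_\lambda x-Sx\big)\in H^3.$$

Write $\Delta R=(r',r'',r''')$. By Lemma 2.1 and (1.1), $G_\lambda$ and $V$ are nonexpansive, and

$$\|\Delta S\|^2\le\|\Delta x\|^2-\lambda(2-\lambda)\|r'\|^2-\|r''-\lambda r'\|^2-\frac{1-\theta}{\theta}\|r'''\|^2.$$

The subtracted quadratic form is positive definite. Hence, for some $\kappa=\kappa(\theta,\lambda)\in(0,1]$,

$$\|\Delta S\|^2\le\|\Delta x\|^2-\kappa\|\Delta R\|^2. \tag{2.1}$$

In particular, $R$ is Lipschitz. Also $R(p)=0$ and $\|x-Sx\|^2\le2\|R(x)\|^2$.

**Lemma 2.3** *Let $y\in C$, $r_i=R(S^iy)$ and $N=M^2$, where $M$ is a positive integer. Then*

$$\|r_N\|^2\le\frac{10}{\kappa M}\sum_{i<N}\|r_i\|^2.$$

*Proof* Denote the sum by $\Sigma$, and put $d_i=\|S^{i+1}y-S^iy\|$. By (2.1),

$$d_{i+1}^2\le d_i^2-\kappa\|r_{i+1}-r_i\|^2.$$

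So $d_i$ is nonincreasing, and $d_{N-M}^2\le2\Sigma/(N-M+1)\le4\Sigma/M^2$. Some $j\in[N-M,N-1]$ satisfies $\|r_j\|^2\le\Sigma/M$. For this $j$,

$$\|r_N-r_j\|^2\le M\sum_{i=N-M}^{N-1}\|r_{i+1}-r_i\|^2\le\frac{M}{\kappa}d_{N-M}^2\le\frac{4\Sigma}{\kappa M}.$$

Now use $\|r_N\|^2\le2\|r_j\|^2+2\|r_N-r_j\|^2$. □

**Theorem 2.4** *Let $\theta\in(0,1)$ and $\lambda\in(0,2/L)$. There is $c_0=c_0(\theta,L\lambda)$ with the following property. Let $\Lambda\ge2$, and let $\mathcal L\subset\mathbb N$ be a set whose elements are at least $c_0\Lambda^4$ apart. Suppose that*

$$\alpha_n=(1-k)\theta,\qquad \lambda_n=\lambda\ \ (n\notin\mathcal L),\qquad 0<\lambda_n\le\Lambda/L\ \ (n\in\mathcal L),$$

*and that $t_n\in(0,1-\theta)$ satisfies* (i) *and* (ii). *Then, on every consistent problem and for all $u,u_1\in C$, both sequences in* (1.2) *converge strongly to $P_{F(T)\cap\Gamma}u$.*

*Proof* Let $p=P_{F(T)\cap\Gamma}u$, $M=\lceil20\Lambda^2/\kappa^2\rceil$, $N=M^2$ and $c_0=442\kappa^{-4}$. Then $N+1\le c_0\Lambda^4$.

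For $x\in C$ and $0<\nu\le\Lambda$ we have

$$\|VG_\nu x-p\|^2\le\|x-p\|^2+\Lambda^2\|R(x)\|^2, \tag{2.2}$$

$$\|x-G_\nu x\|\le(1+\Lambda/\lambda)\|R(x)\|. \tag{2.3}$$

The first inequality follows from monotonicity of $\nabla f$ and nonexpansiveness of $V$ and $P_C$. For the second, put $a=x-G_\lambda x$ and $b=x-G_\nu x$. The two projection inequalities give $\langle a/\lambda-b/\nu,a-b\rangle\le0$, so $\|b\|\le(1+\nu/\lambda)\|a\|$.

After discarding finitely many indices, partition the rest into the blocks $\{n-N,\dots,n\}$ with $n\in\mathcal L$, and singletons. Consider a block beginning at $m$. Put

$$y=u_m,\quad r_i=R(S^iy),\quad \rho=\|y-p\|+\|u-p\|,\quad \eta=\|r_0\|+\tau\rho,$$

where $\tau\le N+1$ is the sum of the $t_n$ in the block. Constants in $O(\cdot)$ below depend only on $\theta,\lambda,\Lambda$. Note that $\eta=O(\rho)$.

All mappings used in the block are Lipschitz and fix $p$, so $\|u-x_n\|=O(\rho)$ throughout the block. Nonexpansiveness of $S$ then gives $\|u_{m+i}-S^iy\|=O(\tau\rho)$ and $\|S^iy-y\|=O(\|r_0\|)$. With (2.3) and the Lipschitz continuity of $R$, we obtain for every $n=m+i$ in the block

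$$\begin{gathered}\|u_n-y\|+\|x_n-y\|+\|Vx_n-y\|=O(\eta),\\ \|R(u_n)\|^2=\|r_i\|^2+O(\tau\rho\eta).\end{gathered}\tag{2.4}$$

Sum the identity

$$\|u_{n+1}-p\|^2=\|Vx_n-p\|^2+2t_n\langle u-x_n,Vx_n-p\rangle+t_n^2\|u-x_n\|^2$$

over the block, using (2.1) for $n\notin\mathcal L$ and (2.2) for $n\in\mathcal L$. In a block of length $N+1$, Lemma 2.3 gives $\Lambda^2\|r_N\|^2\le\frac\kappa2\sum_{i<N}\|r_i\|^2$. Hence, for either kind of block, the starting point $y^+$ of the next block satisfies

$$\begin{aligned}\|y^+-p\|^2&\le\|y-p\|^2-\frac\kappa2\|r_0\|^2+2\tau\langle u-y,y-p\rangle+O(\tau\rho\eta)\\ &\le(1-2\tau+c_2\tau^2)\|y-p\|^2+2\tau\langle u-p,y-p\rangle+c_2\tau^2\|u-p\|^2-\frac\kappa4\|r_0\|^2\end{aligned}$$

for some constant $c_2$.

Number the blocks by $j$, with starting points $y_j$ and weights $\tau_j$. Then $\tau_j\to0$ and $\sum\tau_j=\infty$. For large $j$, the numbers $a_j=\|y_j-p\|^2$ satisfy $a_{j+1}\le(1-\tau_j)a_j+\tau_j\delta_j$, where

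$$\delta_j=2\langle u-p,y_j-p\rangle+c_2\tau_j\|u-p\|^2-\frac{\kappa}{4\tau_j}\|R(y_j)\|^2.$$

Eventually $\delta_j\le a_j/2+3\|u-p\|^2$, so $\{y_j\}$ is bounded.

Suppose that $\delta_j\ge\delta>0$ along a subsequence. Then $R(y_j)\to0$ along it, and we may assume $y_j\rightharpoonup q$. Apply Lemma 2.1(c) to $G_\lambda$ at $y_j$, and to $V$ at $G_\lambda y_j$. This gives $q\in\Gamma\cap F(T)$, so $\langle u-p,q-p\rangle\le0$, contradicting $\delta_j\ge\delta$.

Lemma 2.2 now gives $y_j\to p$. By (2.4), $u_n\to p$ and $x_n\to p$. □

We turn to the lower bound. From now until the end of the proof of Theorem 2.9, we assume only that

$$t_n\to0,\qquad 0<\theta\le\theta_n<1-t_n,\qquad\lambda_n>0.$$

The counterexample is built by repeatedly adding coordinates that do not affect the earlier ones.

**Definition 2.5** A *system* consists of a Euclidean coordinate space $E$, a point $u_1\in E$, a diagonal matrix $0\le D\le I$, and mappings $B:E\to E$ and $h:E\to[0,\infty)$ that vanish at $0$ and satisfy

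$$\langle\Delta B,\Delta x\rangle\ge\tfrac12\|\Delta B\|^2+|\Delta h|^2. \tag{2.5}$$

Its *orbit* is given by

$$x_n=(I-\lambda_nD)u_n,\qquad u_{n+1}=(1-t_n)x_n-\theta_nBx_n, \tag{2.6}$$

and its *signal* is the sequence $h_n=h(x_n)$.

Comparing $x$ with $0$ in (2.5) gives $\|Bx\|\le2\|x\|$ and $h(x)\le\|x\|$.

**Lemma 2.6** *A system with signal $h_n$ can be extended to a system with signal $h_n'$ in each of the following ways. The old coordinates keep their orbit, and the new coordinates start at zero.*

**Filter.** *For a $1$-Lipschitz function $\phi\ge0$ with $\phi(0)=0$, let $h_n'=\phi(h_n)$.*

**Cell.** *Let $\beta\in(0,2)$, $\mu\in[0,1]$ and $\sigma=\frac12\sqrt{\beta(2-\beta)}$. Add one coordinate, whose values $w_n$ in $u_n$ and $v_n$ in $x_n$ obey*

$$v_n=(1-\mu\lambda_n)w_n,\quad w_{n+1}=(1-t_n-\beta\theta_n)v_n+\theta_n\sigma h_n,\quad h_n'=\sigma|v_n|. \tag{2.7}$$

**Line.** *Let $1\le\ell\le d$. In $\mathbb R^d$ put $\chi=\ell^{-1/2}(e_1+\dots+e_\ell)$, $Ue_i=e_{i+1}$ for $i<d$, and $Ue_d=0$. Add coordinates $z_n\in\mathbb R^d$, common to $u_n$ and $x_n$, that obey*

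$$z_{n+1}=\Big(1-t_n-\frac{\theta_n}2\Big)z_n+\frac{\theta_n}2Uz_n+\frac{\theta_n}2\big(h_n-\langle z_n,\chi\rangle\big)_+\chi,\quad h_n'=\tfrac12|z_n(d)|. \tag{2.8}$$

*In each case, if $h_i=0$ for all $i<s$, then $h_i'=0$ for all $i<s$.*

*Proof* The filter is immediate. In the other cases we take $B'(x,z)=(Bx,B_1(h(x),z))$ and let $h'$ depend only on $z$. By (2.5), it suffices to verify

$$\langle\Delta B_1,\Delta z\rangle+|\Delta h|^2\ge\tfrac12\|\Delta B_1\|^2+|\Delta h'|^2. \tag{2.9}$$

For a cell, take $D'=D\oplus\mu$, $B_1=\beta z-\sigma h$ and $h'=\sigma|z|$. The left side of (2.9) minus the right side is at least

$$\sigma^2(\Delta z)^2-(1-\beta)\sigma\,\Delta z\,\Delta h+(1-\sigma^2/2)(\Delta h)^2.$$

This is nonnegative, since $|1-\beta|\le1$ and $\sigma\le1/2$.

For a line, take $D'=D\oplus0$, $\varphi=(h-\langle z,\chi\rangle)_+$, $B_1=\frac12(z-Uz-\varphi\chi)$ and $h'=\frac12|z(d)|$. We have

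$$\langle(I-U)\Delta z,\Delta z\rangle=\tfrac12\|(I-U)\Delta z\|^2+\tfrac12|\Delta z(d)|^2.$$

The positive part satisfies $\Delta\varphi\,(\Delta h-\langle\Delta z,\chi\rangle)\ge(\Delta\varphi)^2$. Therefore $-\Delta\varphi\langle\Delta z,\chi\rangle\ge\frac12(\Delta\varphi)^2-\frac12(\Delta h)^2$, and

$$\langle\Delta B_1,\Delta z\rangle\ge\tfrac14\big(\|(I-U)\Delta z\|^2+(\Delta\varphi)^2\big)+\tfrac14|\Delta z(d)|^2-\tfrac14(\Delta h)^2.$$

The first term is at least $\frac12\|\Delta B_1\|^2$, which proves (2.9). The last assertion follows from the recursions. □

Fix $\Lambda\ge2$ and put

$$J=\lceil\Lambda^5\rceil,\qquad r=\lceil2\theta^{-1}\log\Lambda\rceil.$$

Choose $n_0>r$ such that $t_n\le\theta/(4J^2)$ for $n\ge n_0$. For $n_0\le s\le m$ and $a>0$, we say that a system is *in state* $(s,m,a)$ if

$$h_i=0\ \text{ for all } i<s,\qquad h_m\ge a.$$

An *extension* means finitely many operations from Lemma 2.6.

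**Lemma 2.7** *There is $c=c(\theta)\in(0,1]$ with the following property. Let a system be in state $(s,m,a)$, and let $m\le n\le s+J$. For each of the following states, the system has an extension in that state.*

(a) $\big(s,n,ca(n-m+1)^{-1/4}\big)$.

(b) $\big(n,n,ca\max\{1,\lambda_n\}(n-s)^{-3}\big)$, *provided that $n\ge m+2$.*

(c) $(s,n,ca\lambda_n/\lambda_i)$, *provided that $n=m+1$, $i<n$, $\lambda_i\ge1$, and $\lambda_j\le\lambda_i$ for $i<j<n$.*

(d) $\big(s,n,ca\min\{\Lambda,\lambda_n/K\}\big)$, *provided that $n=m+1$, $K\ge1$, and $\lambda_j\le K$ for $n-r<j<n$.*

(e) $(s,n,ca\lambda_n)$, *provided that $n=m+1$ and $\theta>1/2$.*

*Proof* We find a constant for each part and take the smallest.

(a) We may assume $g=n-m\ge1$. Attach a line. By (2.8), all its coordinates are nonnegative, and

$$\langle z_{m+1},\chi\rangle\ge(1-t_m-\theta_m)\langle z_m,\chi\rangle+\tfrac12\theta_mh_m\ge\theta a/2. \tag{2.10}$$

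Let $X$ be a sum of independent Bernoulli variables with parameters $\theta_i/(2(1-t_i))\in[\theta/2,1/2]$, for $m<i<n$. Drop the last term of (2.8) at these times. Since $\prod_{m<i<n}(1-t_i)\ge1/2$, we get coordinatewise

$$z_n\ge\tfrac12\sum_j\Pr(X=j)\,U^jz_{m+1}. \tag{2.11}$$

If $(g-1)\theta/2<2\lceil\sqrt g\rceil$, then $g$ is bounded in terms of $\theta$. Take $\ell=d=1$. The term $j=0$ gives $z_n\ge2^{-g}\theta a/2$, which suffices.

Otherwise take $\ell=\lceil\sqrt g\rceil$ and, provisionally, $d=\ell+g$. Then $\mathbb EX\ge2\ell$, and Chebyshev's inequality gives $\Pr(|X-\mathbb EX|\le\ell)\ge3/4$. By (2.10), the first $\ell$ coordinates of $z_{m+1}$ sum to at least $\sqrt\ell\,\theta a/2$. By (2.11), at least $3/8$ of this amount is present at time $n$ in at most $3\ell$ coordinates, all of index greater than $\ell$. One of these coordinates is therefore at least $\theta a/(16\sqrt\ell)$. Redefine $d$ to be its index. Cutting the line there does not change the orbit of the retained coordinates, and (a) follows.

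(b) Put $g=n-s\le J$. By (a) and a truncating filter, we can arrange that $0\le h_i\le a'$ for all $i$ and $h_{n-2}=a'$, where $a'$ is a constant multiple of $a/g$.

Attach a cell with $\mu=0$ and $\beta=\theta/(4g^2)$. Then $w_i=0$ for $i\le s$, and $0\le w_i\le g\sigma a'$ for $i\le n-1$. For $s\le i\le n-2$,

$$w_{n-1}-w_i=\sum_{j=i}^{n-2}\big[\theta_j\sigma h_j-(t_j+\beta\theta_j)w_j\big]\ge\theta\sigma a'-g\cdot\frac{\theta}{2g^2}\cdot g\sigma a'=\frac{\theta\sigma a'}2.$$

As $\sigma^2\ge\beta/4$, the new signal at time $n-1$ exceeds all its earlier values by at least $a''=\theta^2a'/(32g^2)$. Let $\xi_0$ be the largest of those earlier values. The filter $\xi\mapsto(\xi-\xi_0)_+$ gives the state $(n-1,n-1,a'')$.

Finally attach a cell with $\beta=1$, taking $\mu=1$ if $\lambda_n\ge2$ and $\mu=0$ otherwise. Its signal vanishes before time $n$. At time $n$ it is at least $\theta a''\max\{1,\lambda_n\}/8$.

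For (c) and (d) we use a cell with $\beta=1$. If $n=m+1$ and $\mu\lambda_j\le1$ for $i<j<n$, then iterating (2.7) gives

$$w_n\ge\theta a/2-(1-\theta)^{n-i}|v_i|, \tag{2.12}$$

because the inputs $h_i,\dots,h_{n-1}$ all enter with nonnegative coefficients.

(c) If $\lambda_n\le2\lambda_i$, use (a). Otherwise take $\mu=1/\lambda_i$. Then $v_i=0$, and (2.12) gives $|v_n|\ge\theta a\lambda_n/(4\lambda_i)$.

(d) If $\lambda_n\le2K$, use (a). Otherwise take $\mu=1/K$ and $i=n-r$, noting that $(1-\theta)^r\le\Lambda^{-2}$. If $|v_i|\le\theta a\Lambda^2/4$, then (2.12) gives $|v_n|\ge\theta a\lambda_n/(8K)$. If not, then $i\ge s$ and the new system is in state $(s,i,\theta a\Lambda^2/8)$. Apply (a) from time $i$ to time $n$. This suffices because $(r+1)^{1/4}/\Lambda$ is bounded in terms of $\theta$.

(e) If $\lambda_n\le2$, use (a). Otherwise attach a cell with $\mu=1$ and $\beta=(1-t_m)/\theta_m\in(1,1/\theta]$. Then $w_n=\theta_m\sigma h_m$ and $\sigma^2\ge(2-1/\theta)/4$. The new signal at time $n$ is at least $\theta\sigma^2a\lambda_n/2$. □

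When $\theta\le1/2$, the steps just before a long step may cancel the coordinate that it should amplify. The next lemma shows that no schedule can prevent nearly full amplification.

**Lemma 2.8** *Let $0<\delta<1/2$, $q=\lceil16/\delta\rceil$ and $\omega=2qr+2$. Let $\Lambda$ be sufficiently large in terms of $\theta$ and $\delta$. If $\lambda_n\ge\Lambda$ and $n\le s+J$, then every system in state $(s,n-\omega,a)$ has an extension in state $(s,n,\Lambda^{1-2\delta}a)$.*

*Proof* Put $K=\Lambda^\delta$ and $i_0=n$. Given $i_j$, let $i_{j+1}$ be the largest index $i$ with $i_j-r<i<i_j$ and $\lambda_i>K$. Stop if there is no such index, or when $j=2q$. All indices obtained are at least $n-\omega+2$. Letters below refer to Lemma 2.7, and *gain* means the factor by which the third entry of the state is multiplied.

*Case 1.* The process stops at $i_l$ with $l<2q$.

Use (a) to reach time $i_l-1$, and then use (d). If $\lambda_{i_l}/K\ge\Lambda$, finish by using (a) to reach time $n$.

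Otherwise, for $j=l-1,\dots,0$, use (a) to pass from time $i_{j+1}$ to time $i_j-1$, and then use (c) with $i=i_{j+1}$. This is allowed because the intervening steps are at most $K<\lambda_{i_{j+1}}$. The step ratios telescope:

$$\frac{\lambda_{i_l}}K\prod_{j<l}\frac{\lambda_{i_j}}{\lambda_{i_{j+1}}}=\frac{\lambda_n}K\ge\Lambda^{1-\delta}.$$

In both situations the total gain is at least $(c^2/\omega)^{2q+1}\Lambda^{1-\delta}$.

*Case 2.* The index $i_{2q}$ exists.

Use (b) to reach the times $i_{2q},i_{2q-2},\dots,i_0$ in turn. The first gain is at least $cJ^{-3}\ge c\Lambda^{-15}/8$. Each application resets the first entry of the state to the current time, so each of the other $q$ gains is at least $cK(2r)^{-3}$. Since $K^q\ge\Lambda^{16}$, the total gain is at least

$$\frac c8\Big(\frac{c}{8r^3}\Big)^q\Lambda.$$

The final signal vanishes before time $n$, and hence before time $s$.

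Both $r$ and $\omega$ are $O(\log\Lambda)$, while $q$ is fixed. So in both cases the gain exceeds $\Lambda^{1-2\delta}$ for large $\Lambda$. □

**Theorem 2.9** *Let $\theta\in(0,1)$ and $\varepsilon>0$. If $\theta>1/2$, we also allow $\varepsilon=0$. There is $c_1=c_1(\theta,\varepsilon)$ with the following property. Let $k\in[0,1)$ and $L>0$, and let the parameters of* (1.2) *satisfy*

$$0<t_n\to0,\qquad (1-k)\theta\le\alpha_n<(1-k)(1-t_n),\qquad\lambda_n>0.$$

*Suppose that, for some $\Lambda\ge2$,*

$$\operatorname{fr}(\Lambda)>c_1\Lambda^{-4+\varepsilon}.$$

*Then, with $C=H=\ell^2$, there are a $k$-strictly pseudocontractive mapping $T$ with $T0=0$, a diagonal operator $A$ with $\|A\|^2\le L$, and a point $u_1$ such that algorithm* (1.2) *with $f(x)=\frac12\|Ax\|^2$ and $u=0$ satisfies*

$$\limsup_{n\to\infty}\|x_n\|^{1/n}>1.$$

*In particular, the iterates are unbounded although $0\in F(T)\cap\Gamma$.*

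*Proof* Since $\operatorname{fr}\le1$, enlarging $c_1$ lets us assume that $\Lambda$ is large in terms of $\theta$ and $\varepsilon$. Call $n$ *long* if $\lambda_n\ge\Lambda$.

If $\theta>1/2$, put $\gamma=c\Lambda$ and $\omega=1$. Otherwise put $\delta=\min\{\varepsilon,1\}/9$ and $\gamma=\Lambda^{1-2\delta}$, and take $\omega$ from Lemma 2.8. By Lemma 2.7(e) or Lemma 2.8, we can pass from state $(s,n-\omega,a)$ to state $(s,n,\gamma a)$ whenever $n\le s+J$ is long.

Set $\xi_*=(e/(c\gamma))^4\ge\Lambda^{-4}$. In both cases $\omega\xi_*=O(\Lambda^{-4+\varepsilon})$. We may therefore choose $c_1$ so that the hypothesis implies

$$\operatorname{fr}(\Lambda)>2\omega\xi_*. \tag{2.13}$$

*Step 1. The initial system.* Take $E=\mathbb R$, $B=I$, $D=0$, $u_1=1$ and $h(x)=|x|/2$. Its signal is positive and strictly decreasing. A narrow tent-shaped filter centred at $h_{n_0}$ gives a state $(n_0,n_0,a_0)$ with $a_0>0$.

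*Step 2. One block of $J$ iterations.* Put $b_j=n_0+jJ$, and suppose that we have a system in state $(b_j,b_j,a_j)$. Let $N_j$ be the number of long indices in $(b_j,b_{j+1}]$. Greedily select long indices in $[b_j+\omega,b_{j+1}-2]$ that are at least $\omega$ apart. Their number satisfies $m_j\ge N_j/\omega-2$.

For each selected index $n$ in turn, use Lemma 2.7(a) to reach time $n-\omega$, and then gain the factor $\gamma$ at time $n$. The $i$th use of Lemma 2.7(a) has gain $cg_i^{-1/4}$, where $\sum_i g_i\le J$. By the arithmetic-geometric mean inequality, $\prod_i g_i\le(J/m_j)^{m_j}$ when $m_j>0$. Finish with Lemma 2.7(b) at time $b_{j+1}$.

We obtain a state $(b_{j+1},b_{j+1},a_{j+1})$ with

$$\log\frac{a_{j+1}}{a_j}\ge J\psi\Big(\frac{m_j}J\Big)-\log\frac{J^3}c,\qquad \psi(\xi)=\frac\xi4\log(c^4\gamma^4\xi),\quad\psi(0)=0. \tag{2.14}$$

*Step 3. Growth.* By (2.13), for infinitely many $N$,

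$$\frac1N\sum_{j<N}\frac{m_j}J\ge2\xi_*-\frac2J\ge\xi_*.$$

The function $\psi$ is convex, and $\psi(\xi)\ge\xi$ for $\xi\ge\xi_*$. Moreover $J\xi_*\ge\Lambda$. For these $N$, Jensen's inequality and (2.14) give

$$\log\frac{a_N}{a_0}\ge N\Big(\Lambda-\log\frac{J^3}c\Big)\ge N. \tag{2.15}$$

*Step 4. A single problem.* Let $H$ be the Hilbert direct sum of all the coordinates introduced. Every block adds finitely many coordinates, and at least one, so $H\cong\ell^2$.

Extensions leave the earlier components of $B$ unchanged. Every finite system satisfies $\|Bx\|\le2\|x\|$. The components therefore define a mapping $B:H\to H$, and passing to the limit in (2.5) gives $\langle\Delta B,\Delta x\rangle\ge\frac12\|\Delta B\|^2$. Likewise, the diagonal matrices define an operator $0\le D\le I$.

Put $T=I-B/(1-k)$ and $A=D^{1/2}$, and let $u_1$ be the first unit vector. Then $T$ satisfies (1.1), and (1.2) with $u=0$ is exactly (2.6). Its orbit projects onto the orbit of each finite system. Hence $\|x_{b_N}\|\ge a_N$, and (2.15) yields $\limsup\|x_n\|^{1/n}\ge e^{1/J}>1$. □

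Fix $k$, $L$, and sequences $\{t_n\}$, $\{\alpha_n\}$ satisfying (i)–(iii). Call a positive sequence $\{\lambda_n\}$ *safe* if (1.2) converges strongly to $P_{F(T)\cap\Gamma}u$ for every consistent problem with these constants, in every real Hilbert space, and for all $u,u_1\in C$.

**Corollary 2.10** *Suppose that $\alpha_n\equiv(1-k)\theta$. Let $\operatorname{fr}^*(\Lambda)$ be the supremum of $\operatorname{fr}(\Lambda)$ over all safe sequences. Then*

$$\operatorname{fr}^*(\Lambda)=\Lambda^{-4+o(1)}\qquad(\Lambda\to\infty).$$

*If $\theta>1/2$, then $\Lambda^4\operatorname{fr}^*(\Lambda)$ lies between two positive constants for $\Lambda\ge2$.*

*Proof* Theorem 2.9 gives the upper bounds. For the lower bound, take $\lambda_n=\Lambda/L$ at the multiples of $\lceil c_0(\theta,1)\Lambda^4\rceil$, and $\lambda_n=1/L$ elsewhere. This sequence is safe by Theorem 2.4. □

The silver schedule of [6] is $L\lambda_n=1+(1+\sqrt2)^{\nu(n)-1}$, where $2^{\nu(n)}$ is the largest power of two dividing $n$.

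**Corollary 2.11** *Assume* (i)–(iii), *and put $\theta=\inf\alpha_n/(1-k)$.*

(a) *If $0<p<4$, then every bounded safe sequence satisfies*

$$\limsup_{N\to\infty}\frac1N\sum_{n\le N}(L\lambda_n)^p\le c_3(\theta,p),$$

*where the constant does not depend on $\sup\lambda_n$.*

(b) *No positive multiple of the silver schedule is safe.*

*Proof* (a) The steps are bounded, so the reverse Fatou lemma bounds the left side by $\int_0^\infty p\Lambda^{p-1}\operatorname{fr}(\Lambda)\,d\Lambda$. Apply Theorem 2.9 with $\varepsilon=(4-p)/2$.

(b) For the schedule multiplied by $\eta>0$, we have $\operatorname{fr}(\eta(1+\sqrt2)^{j-1})\ge2^{-j}$. For large $j$ this exceeds the bound in Theorem 2.9 with $\varepsilon=1$. □

**Remark 2.12** For a fixed constant Mann parameter, safe periodic schedules may contain arbitrarily long steps, but their mean step is bounded independently of the period. The acceleration in [6, 7] relies on a mean step that grows with the length of the schedule.

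## 3 Applications

We now consider the two applications treated in [4]. In this section $A:H\to H_2$ is a nonzero bounded linear operator between real Hilbert spaces, and $L=\|A\|^2$.

### 3.1 Split feasibility problem

Given a nonempty closed convex set $Q\subset H_2$, we seek a point of

$$\Omega=\{x\in F(T):Ax\in Q\}.$$

For $f(x)=\frac12\|Ax-P_QAx\|^2$, algorithm (1.2) becomes

$$\begin{cases}x_n=P_C\big(u_n-\lambda_nA^*(I-P_Q)Au_n\big),\\ u_{n+1}=(1-\alpha_n)x_n+\alpha_nTx_n-t_n(x_n-u).\end{cases}\tag{3.1}$$

This is scheme (3.8) of [4]. We read the additional identity term in their (3.5) as a misprint.

**Theorem 3.1** (a) *If $\Omega\ne\emptyset$ and the parameters are as in Theorem 2.4, then both sequences in* (3.1) *converge strongly to $P_\Omega u$.*

(b) *If the parameters satisfy the hypotheses of Theorem 2.9, including the density condition, then* (3.1) *has unbounded iterates for some problem with $C=\ell^2$, $Q=\{0\}$, $\|A\|^2=L$ and $u=0\in\Omega$.*

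*Proof* The function $f$ is convex, and its gradient $A^*(I-P_Q)A$ is $L$-Lipschitz. If $\Omega\ne\emptyset$, then $\min_Cf=0$ and $\Omega=F(T)\cap\Gamma$. Thus (a) follows from Theorem 2.4.

For (b), use the problem from Theorem 2.9. To obtain $\|A\|^2=L$ exactly, add a coordinate on which $A=\sqrt L$, $T=I$ and $u_1=0$. □

### 3.2 Convexly constrained linear inverse problem

Here we seek $x\in F(T)\subset C$ with $Ax=b$. The first line of (3.1) is now the projected Landweber step

$$x_n=P_C\big(u_n-\lambda_nA^*(Au_n-b)\big).$$

**Corollary 3.2** *Corollaries 2.10 and 2.11 remain valid if safety is required only for consistent problems of this form.*

*Proof* Take $Q=\{b\}$ in Theorem 3.1(a). The counterexample in Theorem 3.1(b) has this form with $b=0$. □

**Remark 3.3** The counterexamples are infinite-dimensional, use a nonlinear mapping $T$, and depend on the prescribed parameters. We claim no lower bound in fixed dimension, for linear $T$, or for steps chosen adaptively from the iterates. We also do not know whether the factor $\Lambda^\varepsilon$ in Theorem 2.9 can be removed when $\theta\le1/2$.

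## References

1. Browder, FE, Petryshyn, WV: Construction of fixed points of nonlinear mappings in Hilbert space. J. Math. Anal. Appl. **20**, 197-228 (1967)
2. Halpern, B: Fixed points of nonexpanding maps. Bull. Am. Math. Soc. **73**, 957-961 (1967)
3. Xu, HK: Averaged mappings and the gradient-projection algorithm. J. Optim. Theory Appl. **150**, 360-378 (2011)
4. Cai, G, Shehu, Y: An iterative algorithm for fixed point problem and convex minimization problem with applications. Fixed Point Theory Appl. **2015** (2015)
5. Grimmer, B: Provably faster gradient descent via long steps. SIAM J. Optim. **34**, 2588-2608 (2024)
6. Altschuler, JM, Parrilo, PA: Acceleration by stepsize hedging II: silver stepsize schedule for smooth convex optimization. arXiv:2309.16530 (2023)
7. Bok, J, Altschuler, JM: Accelerating proximal gradient descent via silver stepsizes. arXiv:2412.05497 (2024)
8. Ma, J, Chen, Y: A lower bound for stepsize-based acceleration of gradient descent. arXiv:2608.10418 (2026)
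9. Ye, Y, Liu, K: Silver rate is (almost) optimal for gradient descent. arXiv:2609.09152 (2026)
10. Jeong, Y, Hong, Y: Silver rate is sharp for gradient descent. arXiv:2611.30100 (2026)
11. Bartz, S, Dao, MN, Phan, HM: Conical averagedness and convergence analysis of fixed point algorithms. J. Glob. Optim. **82**, 351-373 (2022)
12. Cominetti, R, Soto, JA, Vaisman, J: On the rate of convergence of Krasnosel'skiĭ-Mann iterations and their connection with sums of Bernoullis. Isr. J. Math. **199**, 757-772 (2014)
13. Park, J, Ryu, EK: Exact optimal accelerated complexity for fixed-point iterations. In: Proceedings of the 39th International Conference on Machine Learning (2022)
14. Willems, JC: Dissipative dynamical systems, part I: general theory. Arch. Ration. Mech. Anal. **45**, 321-351 (1972)
15. Bauschke, HH, Combettes, PL: Convex Analysis and Monotone Operator Theory in Hilbert Spaces, 2nd edn. Springer, Cham (2017)
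16. Xu, HK: Iterative algorithms for nonlinear operators. J. Lond. Math. Soc. **66**, 240-256 (2002)
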